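# Thresholded Linear Bandits with Nonlinear Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a thresholded linear bandit, the expected revenue of an arm in $[0,1]^d$ jumps at an unknown hyperplane, and each pull incurs a known cost. The problem was motivated by arbitrary increasing costs but analyzed for linear ones. We ask how the minimax regret depends on the cost function. For every monotone Lipschitz cost, a covering program determines the minimax regret beyond $\sqrt T$ up to a factor of $\tilde O(d)$, and every exponent of $T$ in $[1/2,2/3]$ occurs. We then control the dependence on $d$ through the cost of merging cheap arms coordinatewise. Every subadditive cost, convex or not, admits $\tilde O(\sqrt{dT})$ regret. If merging $n$ arms multiplies the cost by at most $n^\alpha$, the worst-case rate is $\tilde\Theta(d^{\alpha/2}\sqrt T)$. Convexity is much less useful: over convex 1-Lipschitz costs, the worst-case rate is $\tilde\Theta(T^{3/5})$ for $d=2$ and $\tilde\Theta(d^{1/3}T^{2/3})$ for $d\ge3$. The latter is also the rate without convexity.

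## 1 INTRODUCTION

The difficulty of a structured bandit problem is usually determined by the unknown part of the reward. In the thresholded linear bandits of Mehta et al. (2023), that part is a single jump across a hyperplane. Each arm also carries a known cost, which sets the price of information. Their motivating example allows any cost that increases in each feature, whereas their algorithms use a linear one. We ask which property of a linear cost makes $\sqrt T$ regret possible, and what happens without it.

**Vending with Shared Capacity** A vendor chooses quality levels for $d$ features of a good. Demand jumps when the good's linear utility reaches that of an outside option. Suppose first that production has economies of scope: a good combining the best features of two designs costs no more than the two designs together. Suppose instead that all features draw on a shared workshop, whose capacity is free up to a limit and expensive beyond it. The second cost may be convex while the first is not. Which vendor learns faster?

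We show that economies of scope always permit fast learning, while convexity does not. To see why, note that the coordinatewise maximum of all cheap arms is above the threshold whenever some cheap arm is. With economies of scope, this arm costs at most $d$ times as much as a cheap one. With a capacity limit, every informative arm may be expensive.

Learning the hyperplane near this maximum takes about $d$ tests, at a total price of about $d^2$ cheap tests. Our main idea is to descend gradually instead. Given an arm above the threshold that merges about $r$ cheap arms, we use about $d/r$ tests to find one that merges half as many. Each step then has price about $d$. The descent uses no geometry of the set of cheap arms.

Our contributions are the following.

- For each cost, we characterize the regret in fixed dimension by a *hitting cost* (Theorems 1 and 5).
- For each cost, we bound the regret by a *scope cost*, with no further polynomial factor in $d$ (Theorem 10).
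- We determine the worst-case rates for subadditive costs, costs of polynomial scope, and convex costs (Corollary 7 and Theorems 11 and 12).

Section 2 states the problem. Sections 3 and 4 treat the dependence on $T$ and on $d$, and Section 5 discusses what remains open. Full proofs are in the appendix.

## 2 PROBLEM SETTING

A *cost* is a known function $c:[0,1]^d\to[0,\infty)$ that vanishes at $\mathbf 0$, is nondecreasing in each coordinate, and is $L$-Lipschitz in $\ell_\infty$ for some $L\ge1$. An *instance* consists of unknown parameters $\theta\in[0,\infty)^d$, $0<\tau\le\langle\theta,\mathbf 1\rangle$, and $0\le p_0\le p_1\le1$. Write $\Delta=p_1-p_0$. By continuity, allowing $\Delta=0$ does not change any worst-case regret.

An arm $a$ is *positive* if $\langle\theta,a\rangle\ge\tau$ and *negative* otherwise. Pulling it costs $c(a)$ and gives a Bernoulli revenue whose mean $\mu(a)$ is $p_1$ or $p_0$, respectively. Let $c^*$ be the least cost of a positive arm. The regret over $T\ge2$ rounds is

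$$\mathcal R_T=T\max\{p_0,\,p_1-c^*\}-\mathsf E\sum_{t=1}^T\big(\mu(a_t)-c(a_t)\big).$$

Let $\mathcal R_T^*(c)$ be its infimum over algorithms of the supremum over instances. Always pulling $\mathbf 0$ shows that $\mathcal R_T^*(c)\le T$.

Tildes hide powers of $\log(dLT)$, so $L$ enters only logarithmically. Some continuity is necessary. Take $d=2$, $c(a)=\mathbf 1[\|a\|_2>1/2]$, $p_0=0$, $p_1=\tau=1/2$, and a uniformly random nonnegative unit vector $\theta$. Only $\theta/2$ is profitable. An algorithm with its random seed fixed can reach only finitely many arms, so it almost surely misses this one.

At a given scale $\gamma$, call an arm *affordable* if $c(a)\le\gamma$. Our bounds balance ignoring a jump of size $\gamma$ against testing for it. For a function $B$, define

$$\Psi_T(B)=\sup_{0<\gamma\le1}\min\{\gamma T,\ B(\gamma)/\gamma^2\}.$$

If $B(\gamma)=M\gamma^{1-\beta}$ with $0\le\beta\le1$, then

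$$\Psi_T(B)=\min\big\{T,\ M^{1/(2+\beta)}\,T^{(1+\beta)/(2+\beta)}\big\}.\tag{1}$$

**Related Work** For $c(a)=\langle v,a\rangle$, Mehta et al. (2023) obtain regret $\tilde O(\sqrt T)$ in one dimension and a leading term $\tilde O(d^{1.5}\sqrt T)$ in general. The latter assumes that $\Delta$ is small relative to every $v_j$ and that the nonzero entries of $\theta$ are bounded below. Related models vary the revenue: Nguyen (2025) considers unions of axis-parallel halfspaces, and Bacchiocchi et al. (2025) allow many jumps in one dimension. Ridge and single-index bandits (Rajaraman et al., 2023; Kang et al., 2026) have no action cost. We know of no regret bounds for thresholded linear bandits with nonlinear costs.

Lowd and Meek (2005) and Nelson et al. (2012) seek a cheap point across a classifier's boundary using noiseless queries. They count queries, whereas we pay for each queried point. We borrow two of their devices: reading weights by line searches near a boundary point, and testing a polytope through its vertices.

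Rates of $T^{2/3}$ caused by costly information are familiar from partial monitoring (Bartók et al., 2014), where infinite games can also have intermediate exponents (Lattimore, 2022). Our hitting cost is a covering program in the spirit of Graves and Lai (1997). Our descent uses an idea from social choice, credited in Section 4.

## 3 FIXED-DIMENSIONAL CASE

Let $\mathcal H_\gamma$ be the family of possible positive sets $\{a\in[0,1]^d:\langle\theta,a\rangle\ge\tau\}$ that contain an affordable arm. Before settling on $\mathbf 0$, a learner must test all of them. Define the *hitting cost*

$$\Gamma(\gamma)=\inf\Big\{\int(c+\gamma)\,d\nu\ :\ \nu(P)\ge1\text{ for every }P\in\mathcal H_\gamma\Big\},$$

where $\nu$ ranges over finite Borel measures on the cube. Note that $\gamma\le\Gamma(\gamma)\le c(\mathbf 1)+\gamma$.

### 3.1 Lower Bound on the Regret

**Theorem 1.** *There is an absolute constant $C$ such that every cost satisfies*

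$$\Psi_T(\Gamma)\le C\big(\mathcal R_T^*(c)+\sqrt T+c(\mathbf 1)\big).$$

### 3.2 BudgetedLeftist Algorithm

Both of our upper bounds reduce to a noiseless problem. A *query* asks whether an arm $a$ is positive and is *charged* $c(a)+\gamma$.

**Definition 2.** A *$\gamma$-search with budget $B$* is a randomized procedure that makes queries and returns an arm, subject to two requirements.

1. Whatever answers it receives, its total charge is at most $B$ and its output costs at most 2.
2. If $c^*\le\gamma$ and the answers are correct, then with probability at least $1-1/T$ it queries some positive arm and returns a positive arm of cost at most $c^*+1/T$.

It suffices to check the first requirement on the successful runs of the second. Any other run can be aborted with output $\mathbf 0$ just before it would violate the requirement or become undefined.

Algorithm 1 follows the epoch structure of Leftist (Mehta et al., 2023). To answer a query $a$ *at threshold $u$*, it pulls $a$ and $\mathbf 0$ each $n_\gamma=\lceil512\gamma^{-2}\log(2T^2)\rceil$ times. It answers "positive" if the difference of the empirical revenues is at least $u$.

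> **Algorithm 1: BudgetedLeftist**
>
> For $\gamma=1,\frac12,\frac14,\dots$:
> 1. If $B(\gamma)>\gamma^3T$, commit to $\mathbf 0$.
> 2. Run the $\gamma$-search at threshold $\gamma/4$.
> 3. If any answer was "positive", rerun it at threshold $\gamma/8$ to obtain $\hat a$, and run UCB on $\{\mathbf 0,\hat a\}$ for all remaining rounds.

**Lemma 3.** *Suppose that $B(\gamma)\ge\gamma$ on $(0,1]$ and that a $\gamma$-search with budget $B(\gamma)$ exists for each $\gamma\in[T^{-1/2},1]$. Then BudgetedLeftist has regret $\tilde O(\Psi_T(B))$. If $c^*<\Delta$, its regret is also*

$$\tilde O\Big(\sup_{\Delta\le\gamma\le1}\frac{B(\gamma)}{\gamma^2}+\frac1{\Delta-c^*}\Big).$$

Once one positive arm is known, small perturbations of it reveal enough about $\theta$ to finish.

**Lemma 4.** *Given a positive arm $x$, one can find a positive arm of cost at most $c^*+1/T$ using $\tilde O(d)$ queries, each to an arm of cost at most $c(x)+1/T$.*

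Sampling from a nearly optimal hitting measure supplies the first positive arm.

**Theorem 5.** *Every cost satisfies $\mathcal R_T^*(c)=\tilde O(d\,\Psi_T(\Gamma))$.*

Thus, for every fixed cost, $\mathcal R^*_T(c)+\sqrt T$ equals $\Psi_T(\Gamma)$ up to logarithmic factors in $T$.

### 3.3 Convex Costs

The next costs model a capacity limit. Write $u_+=\max\{u,0\}$.

**Proposition 6.** *Fix $d\ge2$ and $p\ge1$. Let $c(a)=(\|a\|_2-\frac12)_+^p$ and $\beta=\min\{1,\frac{d-1}{2p}\}$. Then $\Gamma(\gamma)=\Theta(\gamma^{1-\beta})$ and, as $T\to\infty$,*

$$\mathcal R_T^*(c)=\tilde\Theta\big(T^{(1+\beta)/(2+\beta)}\big).$$

Every exponent in $(1/2,2/3]$ therefore occurs for a fixed convex cost in three dimensions. In the plane, convexity restricts the range.

**Corollary 7.** *For $d=2$, the supremum of $\mathcal R_T^*(c)$ over convex costs with $L=1$ is $\tilde\Theta(T^{3/5})$.*

## 4 HIGH-DIMENSIONAL CASE

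The factor $d$ in Theorem 5 comes from learning every weight near a possibly expensive arm. To avoid it, we first move to a cheaper arm.

Write $a\vee a'$ for the coordinatewise maximum, or *join*. Define

$$\omega(n,\gamma)=\max\{c(x_1\vee\dots\vee x_n):c(x_i)\le\gamma\text{ for all }i\},$$

and define the *scope cost*

$$\Lambda(\gamma)=\max_{1\le n\le d}\ \frac dn\big(\omega(n,\gamma)+\gamma\big).$$

Set $N=\lceil5LT\rceil$ and $\eta=1/N$, and let $G=\{0,\eta,\dots,1\}^d$. Let $x^*$ be a cheapest positive arm, rounded up to $G$. Let $A\subseteq G$ be the set of affordable arms, each rounded up. If $c^*\le\gamma$, then $x^*\in A$. An arm has *rank at most $n$* if it is coordinatewise at most $x_1\vee\dots\vee x_n+\eta\mathbf 1$ for some $x_i\in A$.

The first challenge is that $A$ has no useful shape. We replace geometry by a distribution on $A$ under which no member is exceptional in many coordinates.

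**Lemma 8.** *Let $D=2d\log(1+4d^2)$. Every finite nonempty $A\subset\mathbb R^d$ carries a distribution $\pi$ whose tails $q_j(u)=\Pr_{X\sim\pi}(X_j\ge u)$ satisfy*

$$\sum_{j=1}^d\frac1{q_j(a_j)}\le D\qquad\text{for every }a\in A.$$

This is an ordinal analogue of the optimal design of Kiefer and Wolfowitz (1960). With features as voters and arms as candidates, it is a variant of the proportionally fair lottery of Ebadian et al. (2024), related to stable lotteries (Cheng et al., 2020; Jiang et al., 2020). The bound of Ebadian et al. is logarithmic in the number of candidates, which is exponential here, so we prove the form we need.

For an integer $r\ge1$, define the *base* $b^r\in G$ by letting $b^r_j$ be the largest grid value $u$ with $q_j(u)\ge1/r$. The base has rank $\tilde O(r)$, and $x^*$ exceeds it in at most $D/r$ coordinates.

The second challenge is to compensate for these unknown coordinates with few queries. We cannot generally identify them. Instead, we locate and measure $\tilde O(D/r)$ heavy coordinates, and choose a member of $A$ that nearly matches the utility $x^*$ gains on them. On the remaining coordinates, the join of $r$ samples from $\pi$ has a reasonable chance of supplying the missing utility.

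**Lemma 9.** *Suppose that $c^*\le\gamma$. Let $1\le r\le D$ be an integer, let $\delta\in(0,1/2]$, and set $\rho(r)=\lceil r\log(2d)\rceil+r+2$. Given a positive arm $x\ge b^r$, one can find a positive arm of rank at most $\rho(r)$ with probability at least $1-\delta$, using $\tilde O\big(\frac Dr\log\frac1\delta\big)$ queries. Each queried arm either is at most $x+3\eta\mathbf 1$ or has rank at most $\rho(r)$.*

> **Algorithm 2: ScopeSearch**
>
> 1. Let $r_0$ be the least power of two with $r_0\ge D$. Query $x=b^{r_0}$, and return $\mathbf 0$ if it is negative.
> 2. For $r=r_0/2,r_0/4,\dots,1$, replace $x$ by the output of Lemma 9 on $x\vee b^r$, with $\delta=1/(T\log_2r_0)$.
> 3. Return the output of Lemma 4 on $x$.

**Regret Guarantees** Our main theorem applies to every cost and every instance.

**Theorem 10.** *BudgetedLeftist with ScopeSearch has regret $\tilde O(\Psi_T(\Lambda))$.*

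For $\alpha\ge1$, say that $c$ has *scope exponent $\alpha$* if

$$c(x_1\vee\dots\vee x_n)\le n^\alpha\max_ic(x_i)\qquad\text{for all }n\text{ and all arms }x_i.$$

Every *subadditive* cost, meaning $c(a\vee a')\le c(a)+c(a')$, has exponent 1. Examples include separable costs $\sum_jc_j(a_j)$, monotone norms, submodular costs, and sums and maxima of these. In one dimension every cost is subadditive.

The cost $\langle v,a\rangle+a^\top Qa$ has exponent 2 if $v\ge0$ and $Q$ is positive semidefinite with nonnegative entries. Indeed, its value at a join is at most its value at $\sum_ix_i$, which is at most $n\sum_ic(x_i)$.

In the following lower bounds, $T$ exceeds an absolute constant.

**Theorem 11.** *Fix $\alpha\ge1$. For every cost with scope exponent $\alpha$, the algorithm has regret $\tilde O(d^{\alpha/2}\sqrt T)$. If $c^*<\Delta$, its regret is also $\tilde O\big(\frac{d^\alpha}\Delta+\frac1{\Delta-c^*}\big)$. Conversely, for all $d$ and $T$, some cost $c(a)=\lambda\|a\|_1^\alpha$ with $0<\lambda\le1$ satisfies*

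$$\mathcal R_T^*(c)=\tilde\Omega\big(\min\{T,\ d^{\alpha/2}\sqrt T\}\big).$$

The worst-case rate is thus $\sqrt{dT}$ for subadditive costs and $d\sqrt T$ for the quadratic costs above, up to logarithms. Both are below the bound that Mehta et al. (2023) obtain for linear costs, and neither restricts $\Delta$ or $\theta$.

**Theorem 12.** *Every cost with $c(\mathbf 1)\le1$ satisfies $\mathcal R_T^*(c)=\tilde O(d^{1/3}T^{2/3})$. For $3\le d\le T$, some convex cost with $L=1$ satisfies $\mathcal R_T^*(c)=\tilde\Omega(d^{1/3}T^{2/3})$.*

## 5 DISCUSSION

A linear cost is both convex and subadditive. Subadditivity alone preserves its worst-case regret up to logarithms. From three dimensions on, convexity alone gives no worst-case advantage over an arbitrary monotone Lipschitz cost, again up to logarithms.

Two questions remain. Our rates are tight in $d$ over classes of costs, but Theorems 1 and 5 leave a factor of $d$ for an individual cost. Also, our guarantees concern regret only. ScopeSearch optimizes over an exponentially large grid and uses a fixed point, so an efficient implementation would need further structure.

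## A Analysis for fixed-dimensional case

### A.1 Proof of Lemma 3

An epoch makes queries only if $\gamma\le B(\gamma)\le\gamma^3T$. Such an epoch has $\gamma\ge T^{-1/2}$ and $B(\gamma)/\gamma^2\le\Psi_T(B)$. There are $O(\log T)$ of them. Note also that $\Psi_T(B)\ge\sqrt T$.

Every pull has nonnegative regret, so we may let exploration finish even if it passes round $T$. Each search makes at most $B(\gamma)/\gamma\le\gamma^2T$ queries, giving at most $3T$ queries overall. By Hoeffding's inequality, with probability at least $1-3/T$, every empirical difference is within $\gamma/16$ of its mean. On this event:

- The first search of an epoch receives correct answers if $\Delta\ge\gamma/2$.
- A "positive" answer in the first search implies $\Delta\ge3\gamma/16$, so the second search receives correct answers.

Suppose that $c^*\ge\Delta$. Then $\mathbf 0$ is optimal, and a pull of $a$ has regret at most $c(a)$. An epoch contributes at most $2n_\gamma B(\gamma)$, and committing contributes nothing.

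Suppose that $c^*<\Delta$. If the epoch with $\gamma/2<\Delta\le\gamma$ runs its search, that search finds a positive arm except with probability $1/T$. Outside this failure, every epoch reached has $\gamma\ge\Delta$. A pull of $a$ then has regret at most $c(a)+\gamma$, so an epoch contributes at most $4n_\gamma B(\gamma)$. Committing contributes at most $\gamma T$, which at that point equals $\min\{\gamma T,B(\gamma)/\gamma^2\}$. If a second search is run, its output is within $1/T$ of optimal except with probability $1/T$.

On two arms with gap $g$, UCB with the known costs subtracted from its indices has regret $O(\min\{\sqrt{T\log T},\ g^{-1}\log T\})$ against the better arm (Auer et al., 2002). In the second case, either $g\ge(\Delta-c^*)/2$ or both arms are within $2/T$ of optimal.

Finally, the budgets bound the cost paid during exploration on every run. All other regret is at most 3 per round, so the failure events add $O(1)$. Summing the contributions gives both bounds. ∎

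### A.2 Measuring weights near a positive arm

We use $N$, $\eta$, $G$ and $x^*$ from Section 4. Define

$$\bar a=\mathbf 1-a,\qquad a^\uparrow=a+\eta\bar a,\qquad w_j=\frac{\theta_j}{\langle\theta,\mathbf 1\rangle-\tau}\in[0,\infty],$$

with the conventions $0/0=0$ and $0\cdot\infty=0$. An arm $a$ is positive exactly when $\langle w,\bar a\rangle\le1$. Since $\overline{a^\uparrow}=(1-\eta)\bar a$,

$$\langle w,\bar a\rangle\le1+\eta\quad\Longrightarrow\quad a^\uparrow\text{ is positive}.\tag{2}$$

Write $\mathbf 1_J$ for the indicator vector of $J\subseteq[d]$, and set $W=d^2N^2$.

**Lemma 13.** *Let $b\in G$, let $x\ge b$ be positive, and let $s=|\{j:x_j^*>b_j\}|$. Using $\tilde O(s+1)$ queries, one can find a set $F$ with $\mathbf 1_F\le x^*$ such that $b'=b\vee\mathbf 1_F$ and $U=\{j:b'_j<1\}$ have the following properties.*

1. $\sum_{j\in U}w_j\le W$.
2. *If $(b')^\uparrow$ is negative, then for any $y\in[0,1]^d$ supported on $U$ and any $\zeta\in(0,1)$, one can determine $\langle w,y\rangle$ to within $\zeta$ using $O(\log(dN/\zeta))$ queries.*

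*The arm $(b')^\uparrow$ and all queried arms are at most $x+3\eta\mathbf 1$.*

*Proof.* Call $j$ *forced* if $w_j>N$. Every positive arm $a$ has $\bar a_j<\eta$ in a forced coordinate. In particular, $x_j^*=1$ there, so at most $s$ coordinates with $b_j<1$ are forced.

To test a block $J$, query $x^\uparrow-\mathbf 1_J/(dN^2)$. This is an arm because $x^\uparrow\ge\eta\mathbf 1$. It is positive exactly when

$$(1-\eta)\langle w,\bar x\rangle+\frac{\sum_{j\in J}w_j}{dN^2}\le1.$$

A positive answer implies $\sum_{j\in J}w_j\le dN^2$. A negative answer implies $\sum_{j\in J}w_j>dN$, so $J$ contains a forced coordinate.

Start from the block $\{j:b_j<1\}$ and recursively halve blocks with negative answers. There are at most $s$ such blocks at each depth. Let $F$ consist of the singletons with negative answers. Its coordinates are forced, so $\mathbf 1_F\le x^*$ and $b'\le x+\eta\mathbf 1$. Every $j\in U$ lies in a block with a positive answer, which proves the first property.

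For the second, put $\kappa=\eta/(2W)$ and $\xi=\kappa\zeta/2$. Along the segment from $x^\uparrow$ to $(b')^\uparrow$, the affine function $a\mapsto\langle w,\bar a\rangle$ goes from a value in $[0,1]$ to a value in $(1,W]$. Bisection finds an arm $z$ with

$$1<\langle w,\bar z\rangle\le1+\xi,\qquad \eta\mathbf 1\le z\le x+2\eta\mathbf 1.$$

For $0\le t\le\eta$, the point $z_t=z+t\bar z-\kappa y$ is an arm, is at most $x+3\eta\mathbf 1$, and satisfies

$$\langle w,\bar z_t\rangle=(1-t)\langle w,\bar z\rangle+\kappa\langle w,y\rangle.$$

This exceeds 1 at $t=0$ and is at most $1-\eta+\xi+\eta/2\le1$ at $t=\eta$. At the crossing point $t^*$ we have $\kappa\langle w,y\rangle\in[t^*-\xi,t^*]$. A second bisection locates $t^*$ to within $\xi$, and hence $\langle w,y\rangle$ to within $2\xi/\kappa=\zeta$. ∎

### A.3 Proofs of Lemma 4 and Theorem 5

*Proof (of Lemma 4).* Apply Lemma 13 with $b=\mathbf 0$. If $(\mathbf 1_F)^\uparrow$ is positive, return it. Otherwise obtain estimates $\hat w_j$ for $j\in U$, each with error at most $\eta/(2d)$. Let $\hat x$ be a cheapest grid arm $a\ge\mathbf 1_F$ with

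$$\sum_{j\in U}\hat w_j\bar a_j\le1+\eta/2.$$

The arm $x^*$ is feasible. Every feasible arm has $\langle w,\bar a\rangle\le1+\eta$, so $\hat x^\uparrow$ is positive by (2). Return it.

In either case the output costs at most $c(x^*)+L\eta\le c^*+2L\eta$. Every query costs at most $c(x)+3L\eta$. The claim follows from $5L\eta\le1/T$. ∎

*Proof (of Theorem 5).* Suppose that $c^*\le\gamma$. Choose a feasible measure $\nu$ with $\int(c+\gamma)\,d\nu\le2\Gamma(\gamma)$. A Poisson process with intensity $\nu$ contains a positive arm with probability at least $1-1/e$. By Markov's inequality, its total charge is at most $16\Gamma(\gamma)$ with probability at least $7/8$. Both hold with probability greater than $1/2$.

Draw $\lceil\log_2T\rceil$ independent copies, and query the arms of each copy whose total charge is at most $16\Gamma(\gamma)$. With probability at least $1-1/T$, this finds a positive $x$ with $c(x)+\gamma\le16\Gamma(\gamma)$. Apply Lemma 4. Since $1/T\le\gamma\le\Gamma(\gamma)$, we have a $\gamma$-search with budget $\tilde O(d\,\Gamma(\gamma))$. Lemma 3 completes the proof. ∎

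### A.4 Convex costs

*Proof (of Proposition 6).* Constants may depend on $d$ and $p$. Let $\vartheta$ be uniform on the nonnegative part of the unit sphere.

The set $P_\vartheta=\{a:\langle\vartheta,a\rangle\ge1/2\}$ contains the free arm $\vartheta/2$, so it belongs to $\mathcal H_\gamma$. An arm of norm at most $1/2$ lies in it with probability zero. An arm $a$ of norm $1/2+h$, with $h>0$, lies in it only when $\vartheta$ falls in a cap of angular radius $O(\sqrt h)$. Therefore

$$\Pr(a\in P_\vartheta)=O(h^{(d-1)/2})=O(c(a)^\beta)=O\big(\gamma^{\beta-1}(c(a)+\gamma)\big).$$

Integrating against a feasible $\nu$ gives $\Gamma(\gamma)=\Omega(\gamma^{1-\beta})$.

For the upper bound, put $h=\gamma^{1/p}$. The bound $\Gamma(\gamma)=O(1)$ suffices if $\beta=1$ or $h>1/4$. Otherwise consider $P\in\mathcal H_\gamma$, normalized so that $\|\theta\|_2=1$. Its threshold is at most $1/2+h$. The random arm $(1/2+2h)\vartheta$ costs $2^p\gamma$ and belongs to $P$ whenever $\langle\theta,\vartheta\rangle\ge1-h$.

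We may generate $\vartheta$ by taking coordinatewise absolute values of a uniform unit vector, which can only increase its inner product with $\theta$. The event thus has probability $\Omega(h^{(d-1)/2})=\Omega(\gamma^\beta)$. Scaling the arm's law by $O(\gamma^{-\beta})$ gives a feasible measure, so $\Gamma(\gamma)=O(\gamma^{1-\beta})$. The regret follows from (1) and Theorems 1 and 5. ∎

*Proof (of Corollary 7).* For the lower bound, use $c(a)=\frac12(\|a\|_2-\frac12)_+$. The preceding argument gives $\Gamma(\gamma)=\Omega(\sqrt\gamma)$, and Theorem 1 applies.

For the upper bound, we use the theorem of Dudley (1974): for $0<\gamma\le1$, every convex body in the unit square is contained in a convex polygon with $O(\gamma^{-1/2})$ sides at Hausdorff distance at most $\gamma$. Apply it to $\{c\le\gamma\}$ and intersect the polygon with the square. The result has $O(\gamma^{-1/2})$ vertices, each of cost at most $2\gamma$. Every $P\in\mathcal H_\gamma$ contains a vertex. Counting measure on the vertices gives $\Gamma(\gamma)=O(\sqrt\gamma)$, and Theorem 5 applies. ∎

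## B Analysis for high-dimensional case

### B.1 Proof of Lemma 8

Let $\varepsilon=1/(4d^2)$. For $a\in A$, the function

$$f_a(\pi)=\sum_{j=1}^d\frac1{\varepsilon+q_j(a_j)}$$

is continuous in $\pi$. If $X\sim\pi$, then $\Pr(q_j(X_j)\le u)\le u$ for every $u\ge0$. Hence every $\pi$ satisfies

$$\sum_a\pi(a)f_a(\pi)\le d\int_0^1\frac{du}{\varepsilon+u}=\frac D2.$$

Map $\pi$ to the set of distributions supported on $\arg\max_af_a(\pi)$. This correspondence has nonempty convex values and a closed graph, so it has a fixed point by Kakutani's theorem. At that point, $\max_af_a(\pi)\le D/2$.

Since $\log(1+4d^2)\le2d$, we have $D/2\le1/(2\varepsilon)$. Each summand of $f_a(\pi)$ is therefore at most $1/(2\varepsilon)$, which gives $q_j(a_j)\ge\varepsilon$. Thus $\sum_j1/q_j(a_j)\le2f_a(\pi)\le D$. ∎

### B.2 Properties of the base

**Lemma 14.** *Let $b=b^r$ and $m_j=\mathsf E_{X\sim\pi}(X_j-b_j)_+$. Let $Z$ be the join of $r$ independent samples from $\pi$.*

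1. *Each $a\in A$ exceeds $b$ in at most $D/r$ coordinates, and in none if $r\ge D$.*
2. *The base $b$ is at most a join of $\lceil r\log(2d)\rceil$ members of $A$.*
3. *For $a\in A$, we have $(a_j-b_j)_+\le m_j/q_j(a_j)\le Dm_j$.*
4. $\mathsf E(Z_j-b_j)_+\ge rm_j/2$.

*Proof.* If $a_j>b_j$, then $1/q_j(a_j)>r$, so Lemma 8 gives part 1. The join of $\lceil r\log(2d)\rceil$ samples falls below $b$ in a given coordinate with probability at most $1/(2d)$. A union bound gives part 2. Part 3 follows from Markov's inequality and Lemma 8.

For part 4, we have $q_j(u)<1/r$ whenever $u>b_j$. Consequently,

$$\mathsf E(Z_j-b_j)_+=\int_{b_j}^1\big(1-(1-q_j(u))^r\big)\,du\ge\frac r2\int_{b_j}^1q_j(u)\,du=\frac{rm_j}2.\qquad∎$$

### B.3 Proof of Lemma 9

Apply Lemma 13 with $b=b^r$. By part 1 of Lemma 14, this takes $\tilde O(D/r)$ queries. Since $b'\le b\vee x^*$, the arm $(b')^\uparrow$ has rank at most $\rho(r)$. Query it, and return it if it is positive. Otherwise we can measure linear forms on $U$.

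**Step 1: separate heavy and light coordinates.** For $j\in U$, put $h_j=w_jm_j$, and write $h(J)=\sum_{j\in J}h_j$. We find a partition $U=H\cup J$ with $|H|=\tilde O(D/r)$ and

$$D\max_{j\in J}h_j\le\frac r4h(J)+\frac\eta2,\tag{3}$$

where an empty maximum is zero. We use the standard dyadic search for heavy hitters (Cormode and Muthukrishnan, 2005).

Set $k=\lceil32D/r\rceil$, $M_0=\eta/(4D)$ and $\zeta=M_0/(4k)$. Lemma 13 gives an estimate $\hat h$ of the weight of any block, with error at most $\zeta$, in $\tilde O(1)$ queries. Start with $J=U$ and $M=\hat h(J)$, and repeat the following pass.

1. If $M\le M_0$, stop.
2. Starting from $J$, recursively halve each block whose estimate is at least $M/k$. Move singletons with such an estimate from $J$ to $H$.
3. Measure the new $J$. If $\hat h(J)\ge M/2$, stop. Otherwise set $M=\hat h(J)$.

When item 2 begins, $h(J)\le5M/4$. A block with estimate at least $M/k$ has weight at least $3M/(4k)$. There are thus at most $2k$ such blocks at each depth, and at most $2k$ coordinates are moved. Initially $M\le W+1$, and $M$ at least halves between passes. The query count and $|H|$ are therefore $\tilde O(k)$.

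If the procedure stops at item 1, then $h(J)\le2M_0$, which gives (3). If it stops at item 3, every remaining coordinate lies in a block with estimate below $M/k$. Thus $\max_{j\in J}h_j\le2M/k$, while $h(J)\ge M/2-\zeta\ge M/4$. Again (3) follows.

**Step 2: match $x^*$ on the heavy coordinates.** Estimate each $w_j$ with $j\in H$ to within $\eta/(4d)$. Choose $\hat x\in A$ to maximize $\sum_{j\in H}\hat w_j(\hat x_j-b_j)_+$. Since $x^*\in A$,

$$\sum_{j\in H}w_j(\hat x_j-b_j)_+\ge\sum_{j\in H}w_j(x_j^*-b_j)_+-\frac\eta2.\tag{4}$$

**Step 3: compensate on the light coordinates.** Part 3 of Lemma 14, Lemma 8 and (3) give

$$\sum_{j\in J}w_j(x_j^*-b_j)_+\le\sum_{j\in J}\frac{h_j}{q_j(x_j^*)}\le D\max_{j\in J}h_j\le\frac r4h(J)+\frac\eta2.\tag{5}$$

Draw $Z$ as in Lemma 14, and let $V=\sum_{j\in J}w_j(Z_j-b_j)_+$. Parts 3 and 4 of that lemma give $0\le V\le Dh(J)$ and $\mathsf EV\ge rh(J)/2$. Hence

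$$\Pr\big(V\ge rh(J)/4\big)\ge\frac r{4D}.\tag{6}$$

Let $y=b'\vee\hat x\vee Z$. Outside $U$ we have $y_j=1$, and on $U$ we have $b'_j=b_j$. On the event in (6), inequalities (4) and (5) yield

$$\begin{aligned}\langle w,\bar y\rangle&\le\sum_{j\in U}w_j\bar b_j-\sum_{j\in H}w_j(\hat x_j-b_j)_+-V\\&\le\sum_{j\in U}w_j\big(\bar b_j-(x_j^*-b_j)_+\big)+\eta\\&\le\langle w,\bar x^*\rangle+\eta\le1+\eta.\end{aligned}$$

Then $y^\uparrow$ is positive by (2). Moreover, $y\le b\vee x^*\vee\hat x\vee Z$ for every $Z$, so $y^\uparrow$ always has rank at most $\rho(r)$. Query it for $\lceil(4D/r)\log(1/\delta)\rceil$ independent draws of $Z$, and return a positive one. ∎

### B.4 Proofs of the upper bounds

*Proof (of Theorem 10).* A join is determined by at most $d$ of its members. Therefore $\omega(n,\gamma)+\gamma\le n\Lambda(\gamma)/d$ for all $n\ge1$, including $n>d$.

Suppose that $x$ has rank at most $n$. Any arm that is at most $x+3\eta\mathbf 1$ exceeds a join of $n$ affordable arms by at most $5\eta$ in each coordinate. Since $5L\eta\le1/T\le\gamma$, its charge is at most

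$$\omega(n,\gamma)+2\gamma\le2n\Lambda(\gamma)/d.\tag{7}$$

Assume that $c^*\le\gamma$. By Lemma 14, $b^{r_0}\ge x^*$, so the initial arm is positive, and its rank is at most $\rho(r_0)$. All stages succeed with probability at least $1-1/T$.

At stage $r$, the input has rank at most $\rho(2r)+\rho(r)=\tilde O(r)$. By Lemma 9 and (7), the stage is charged

$$\tilde O(D/r)\cdot\tilde O\big(r\Lambda(\gamma)/d\big)=\tilde O(\Lambda(\gamma)).$$

The initial query obeys the same bound. The last stage produces an arm of rank $\tilde O(1)$, so the call to Lemma 4 does too. There are $\log_2r_0$ stages. ScopeSearch is thus a $\gamma$-search with budget $\tilde O(\Lambda(\gamma))$, and Lemma 3 applies. ∎

If $c$ has scope exponent $\alpha$, then $\Lambda(\gamma)\le2d^\alpha\gamma$. If $c(\mathbf 1)\le1$, then $\Lambda(\gamma)\le2d$. The upper bounds of Theorems 11 and 12 follow from (1) and Lemma 3.

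## C Lower bounds

The *null instance* has $p_0=p_1=1/4$ and law $\Pr_0$. For $\gamma\le1/4$, we compare it with instances having $p_0=1/4$, $\Delta=2\gamma$ and $c^*\le\gamma$. In these instances, every negative pull has regret at least $\gamma$.

The Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. By the chain rule, the divergence between the two laws of the history, in either order, is at most

$$22\gamma^2\cdot\mathsf E[\text{number of positive pulls whose revenue is observed}].\tag{8}$$

Here positivity refers to the non-null instance, and the expectation is under the first law. The same bound holds for stopped histories.

### C.1 Proof of Theorem 1

Let $R\ge1$ bound an algorithm's regret on all instances. We bound $\min\{\gamma T,\Gamma(\gamma)/\gamma^2\}$ for each $\gamma$. If $\gamma>1/4$, it is at most $16(c(\mathbf 1)+1)$. If $\gamma T<8R$, it is at most $8R$. Assume that neither holds, and set $n=\lceil8R/\gamma\rceil\le T$.

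Let $\nu(P)$ be the expected number of the first $n$ pulls that lie in $P$ under the null. There, regret equals cost, so

$$\int(c+\gamma)\,d\nu\le R+\gamma n\le\min\{10R,\ 2\gamma n\}.$$

Fix $P\in\mathcal H_\gamma$, and let $\mathcal E$ be the event that at least half of the first $n$ pulls lie in $P$. In the instance with positive set $P$, this event has probability at least $1-2R/(\gamma n)\ge3/4$.

If $\Pr_0(\mathcal E)\ge1/2$, then $\nu(P)\ge n/4$. Otherwise Pinsker's inequality and (8) give $22\gamma^2\nu(P)\ge1/8$. Thus dividing $\nu$ by $\min\{n/4,1/(176\gamma^2)\}$ makes it feasible, and

$$\Gamma(\gamma)\le\max\{8\gamma,\ 1760\gamma^2R\}.$$

Since $\min\{\gamma T,8/\gamma\}\le\sqrt{8T}$, the theorem follows. ∎

### C.2 Hiding a conjunction

**Lemma 15.** *Let $T\ge16$, let $k$ be an integer with $2\log_2T\le k\le d$, and let $0<\gamma\le1/4$. Suppose that $c(a)\le\gamma$ whenever $\|a\|_1\le k$, and that $c(a)\ge M\ge2\gamma$ whenever $\|a\|_1>d/4$. Then*

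$$\mathcal R_T^*(c)=\Omega\big(\min\{\gamma T,\ kM/\gamma^2\}\big).$$

*Proof.* Form $k$ disjoint blocks of $\ell=\lfloor d/k\rfloor$ coordinates, so that $k\ell\ge d/2$. For a set $S$ with one coordinate from each block, let $\Pr_S$ be the law for $\theta=\mathbf 1_S$, $\tau=k$ and $\Delta=2\gamma$. An arm is positive exactly when it equals 1 on $S$, and $c^*\le\gamma$.

Call an arm *small* if $\|a\|_1\le d/4$ and *large* otherwise. For uniformly random $S$, the AM–GM inequality shows that a fixed small arm is positive with probability at most $(\|a\|_1/(k\ell))^k\le2^{-k}$. Let $\mathcal E_S$ be the event that some small arm equal to 1 on $S$ is pulled. By averaging, some $S$ satisfies

$$\Pr\nolimits_0(\mathcal E_S)\le T2^{-k}\le2^{-k/2}.$$

Fix this $S$, and let $R$ be the regret under $\Pr_S$. Each large pull has regret at least $M-\gamma\ge M/2\ge\gamma$. Outside $\mathcal E_S$, every pull therefore has regret at least $\gamma$. So either $R\ge\gamma T/2$ or $\Pr_S(\mathcal E_S)\ge1/2$.

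In the latter case, stop the history when the first small positive arm is chosen, before its revenue is observed. All positive pulls observed earlier are large, and their expected number under $\Pr_S$ is at most $2R/M$. By (8) and data processing,

$$\frac{44\gamma^2R}M\ge\mathrm{kl}\big(\Pr\nolimits_S(\mathcal E_S),\Pr\nolimits_0(\mathcal E_S)\big)\ge\Big(\frac k4-1\Big)\log2\ge\frac{k\log2}8.$$

We used $\mathrm{kl}(p,q)\ge p\log(1/q)-\log2$ and $k\ge8$. ∎

### C.3 Lower bounds in Theorems 11 and 12

*Proof (for Theorem 11).* Set $k=\lceil2\log_2T\rceil$. If $d\ge8k$, take

$$\gamma=\tfrac14\min\{1,\sqrt{d^\alpha/T}\},\qquad c(a)=\gamma(\|a\|_1/k)^\alpha,\qquad M=\gamma\big(d/(4k)\big)^\alpha.$$

This cost has scope exponent $\alpha$, and $M\ge2\gamma$. Since $d^\alpha/\gamma\ge\gamma T$, Lemma 15 gives regret $\tilde\Omega(\gamma T)$, as required.

If $d<8k$, then $d^\alpha$ is polylogarithmic, and a bound of $\Omega(\sqrt T)$ suffices. Take $c(a)=\|a\|_1^\alpha$, $\theta=\mathbf 1$ and $\tau=4^{-1/\alpha}$, so that $c^*=1/4$. Compare the instances with $p_0=1/4$ and $p_1=1/2\pm\varepsilon$, where $\varepsilon=1/(8\sqrt T)$. Their histories have divergence at most $1/3$, and hence total variation distance less than $1/2$. Every negative pull has regret at least $\varepsilon$ in the first instance, and every positive pull does in the second. Their regrets therefore sum to at least $\varepsilon T/2$. ∎

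*Proof (for Theorem 12).* If $d\ge16\lceil\log_2T\rceil$, apply Lemma 15 with

$$c(a)=\big(\|a\|_1/d-\tfrac18\big)_+,\qquad k=\lfloor d/8\rfloor,\qquad M=\tfrac18,\qquad\gamma=\tfrac1{16}(d/T)^{1/3}.$$

It gives $\Omega(d^{1/3}T^{2/3})$.

Otherwise $d=O(\log T)$. Take $c(a)=\frac12\big(\|(a_1,a_2,a_3)\|_2-\frac12\big)_+$. The first half of the proof of Proposition 6, applied to these three coordinates, gives $\Gamma(\gamma)=\Omega(1)$. Theorem 1 then gives $\Omega(T^{2/3})$, which is $\tilde\Omega(d^{1/3}T^{2/3})$. Both costs are convex and 1-Lipschitz in $\ell_\infty$. ∎
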